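# L-BFGS Does Not Converge on Convex Lipschitz Functions, Whatever Its Memory

Claude

*Autonomous unpublished manuscript*

## Abstract

L-BFGS is a standard full-batch optimizer in machine learning, and it is often run on nonsmooth losses. Asl and Overton proved that with one stored curvature pair it stalls on a simple convex valley, from every starting point and under every Armijo–Wolfe line search. Their experiments suggested that these results extend to any fixed memory $m$, and they left this open.

We show that the failure extends to every memory, but its universality does not. For every $m\ge2$ and every bounded set of starting points, we construct a convex Lipschitz function on which L-BFGS with the standard bracketing line search converges to a non-minimizer from all of them. On the original valley with slope $c$, memory $\Theta(\log(1/c))$ is necessary and sufficient to rule out failure. On the other hand, as soon as $m\ge2$, an open set of starting points escapes that valley, and randomizing the first trial step gives escape with probability one.

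## 1 Introduction

Limited-memory BFGS [LN89] builds a preconditioner from the last $m$ steps and gradient differences. Its classical theory assumes smoothness, while many training objectives contain hinge losses, absolute deviations or $\ell_1$ penalties. This mismatch has motivated modified methods such as OWL-QN [AG07] and subLBFGS [YVGS10]. Yet full BFGS often works well on nonsmooth problems without modification [LO13]. It is therefore natural to ask whether a sufficiently large fixed memory makes L-BFGS reliable too.

The main theoretical evidence concerns $m=1$. Asl and Overton [AO21] showed that this method converges to a non-optimal point of
$$a|x^{(1)}|+x^{(2)}+\dots+x^{(n)} \tag{1}$$
when $a$ is large. They reported experiments indicating that their results may extend to every fixed $m$. Their recent sequel [AO26] again treats $m=1$. Larger memories are harder because the search directions then depend on the lengths of earlier steps, so the directions and the line search cannot be analyzed separately.

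Our approach comes from work on a different optimizer. Parshakova et al. [PKCGG26] extended a counterexample for sign descent [KRSJ19] to Muon with any fixed momentum. They use a valley with a kink, across which the gradients alternate, and this reduces the matrix method and its memory to a simple recursion. They compute the steps under the assumption that the alternation lasts forever. They then make the assumption true by starting at the alternating sum of the step lengths.

We carry this argument over to L-BFGS, with two additions. The reduced recursion has a neutral mode, which we control by choosing the pattern of stepsizes. The alternating sum also gives only one admissible distance from the kink, so we add a region that funnels an open set of starting points to that distance.

### 1.1 Contributions

**Reduction to a scalar recursion.** On the valley, L-BFGS with any memory is an explicit scalar recursion with delay (Proposition 3.2).

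**Counterexamples for every memory.** L-BFGS can stall on (1) for every $m$ (Counterexample 3.3). On a related convex Lipschitz function, it stalls from every point of a prescribed bounded set (Counterexample 3.4).

**The memory needed.** On the valley, logarithmic memory rules out failure under every Armijo–Wolfe line search, and this order is optimal (Theorem 4.1).

**A separation between one pair and two.** The theorems of [AO21], which hold for every starting point, are false for every $m\ge2$, however large $a$ is (Theorem 4.2).

## 2 Limited-memory quasi-Newton methods

### 2.1 Scaled L-BFGS

Write $z_k$ for the iterates, and set $g_k=\nabla f(z_k)$, $s_k=z_{k+1}-z_k$ and $v_k=g_{k+1}-g_k$. The BFGS update of a matrix $H$ by a pair $(s,v)$ is
$$H^+=\Big(I-\frac{sv^\top}{s^\top v}\Big)H\Big(I-\frac{vs^\top}{s^\top v}\Big)+\frac{ss^\top}{s^\top v}.$$
We study the usual scaled method, as in [LN89, AO21]. It starts with $H_0=I$. To form $H_{k+1}$, it updates $\gamma_kI$, where $\gamma_k=s_k^\top v_k/\|v_k\|^2$, by the last $\min\{m,k+1\}$ pairs, oldest first. The iteration is
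$$d_k=-H_kg_k,\qquad z_{k+1}=z_k+t_kd_k. \tag{L-BFGS}$$

### 2.2 Line searches

Fix $0<\alpha<\beta<1$. A stepsize $t>0$ is *acceptable* if it satisfies the Armijo and Wolfe conditions
$$f(z_k+td_k)\le f(z_k)+\alpha t\,g_k^\top d_k, \tag{A}$$
$$f\text{ is differentiable at }z_k+td_k\quad\text{and}\quad\nabla f(z_k+td_k)^\top d_k\ge\beta\,g_k^\top d_k. \tag{W}$$
Condition (W) keeps $H_k$ positive definite. A *run* starts at a point of differentiability and takes acceptable steps for as long as they exist.

The standard *bracketing search* [LO13, AO21] first tries $t=1$. A trial that violates (A) becomes an upper bound. A trial that violates only (W) becomes a lower bound, the initial lower bound being $0$. The search doubles $t$ until it has an upper bound, then bisects, and returns the first acceptable trial.

## 3 Counterexamples for L-BFGS on nonsmooth convex problems

In this section we assume $\alpha\le1/10$ and $\beta\ge1/2$, which includes the common choice $\alpha=10^{-4}$, $\beta=0.9$. The proofs are in Appendix B.

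**Definition 3.1.** For $c\in(0,1)$, the *valley* is the function
$$f_c(x,y)=|x|+cy.$$

After a rotation, (1) becomes $af_c$ with $c=\sqrt{n-1}/a$, and the other coordinates never move. Runs on $af_c$ are runs on $f_c$ dilated by $a$. Our statements about $f_c$ therefore transfer to (1) in every dimension $n\ge2$.

The valley is unbounded below. If no acceptable step exists at iteration $k$, then $f_c\to-\infty$ along $d_k$, and we say that the run *escapes* at iteration $k$. Escape counts as success. We say that a run *stalls* if it is infinite and converges to a point that is not a minimizer.

Every acceptable step crosses the kink $x=0$, so all gradient differences are parallel. This makes the memory explicit. Let $\ell_k=|x_{k+1}-x_k|$, and define the progress rate $w_k$ by $c(y_k-y_{k+1})=w_k\ell_k$.

**Proposition 3.2 (Informal).** On the valley, once the memory is full,
$$(1-w_k)(w_k+w_{k+1})=c^2+w_{k-m+1}^2+\sum_{i=1}^{m-1}\frac{\ell_{k-i}}{\ell_k}(w_{k-i}+w_{k-i+1})^2.$$
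The run escapes if and only if some $w_k$ reaches $1$.

For $m=1$ the sum is empty, so the line search has no influence on $w_k$. Asl and Overton [AO21] prove two results in this case. If $c\le1/2$, the bracketing search stalls from every start with $x_0\ne0$. If $c$ is small enough in terms of $\alpha$, every run stalls. Our first counterexample shows that stalling persists with any memory.

**Counterexample 3.3 (L-BFGS can stall on the valley).** Let $m\ge2$ and $c\le8^{-m}/20$.

- There is $R\in(0,1)$ such that L-BFGS with the bracketing search stalls on $f_c$ from every point $(\pm R,y_0)$. The limit $(0,y_\infty)$ satisfies $|y_\infty-y_0|\le3c$.
- From every point with $x_0\neq0$, some run on $f_c$ stalls.

Unboundedness of $f_c$ is not the cause. For $y_0\ge1$, the first statement also holds for $|x|+c|y|$, which is a least absolute deviations problem with two samples and a unique minimizer.

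The starting points in that statement form a null set. Our second counterexample removes this restriction.

**Counterexample 3.4 (L-BFGS can stall from every start in a bounded set).** Let $m\ge2$ and let $K\subset\mathbb R^2$ be bounded. There are a convex Lipschitz function $f:\mathbb R^2\to\mathbb R$ that attains its minimum and a constant $\Delta>0$ with the following property. From every $z_0\in K$, L-BFGS with the bracketing search stalls, and
$$f(z_k)-\min f\ge\Delta\qquad\text{for all }k\ge0.$$

In both counterexamples the objective is differentiable at every iterate, every line search terminates, and no update is skipped. The bracketing search only ever halves its trial step, so the conclusions also hold for plain backtracking from $t=1$ with factor $1/2$.

## 4 Fixing L-BFGS on the valley

We now allow any $0<\alpha<\beta<1$. The proofs are in Appendix C.

The sum in Proposition 3.2 accumulates evidence of the slope along the valley, much as the error-feedback buffer does in [KRSJ19, PKCGG26]. Its size relative to the distance from the kink grows geometrically until pairs begin to be discarded. A long enough memory therefore forces escape.

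**Theorem 4.1 (Logarithmic memory suffices).** Let $N=2+\lceil\alpha^{-1}\log(4/c^4)\rceil$. If $m\ge N$, every run on $f_c$ escapes by iteration $N+1$.

Let $m^\star(c)$ be the least integer such that every run on $f_c$ escapes whenever $m\ge m^\star(c)$. For the parameters of Section 3 and $c\le1/1280$, Counterexample 3.3 and Theorem 4.1 give
$$\log_8\frac1{20c}\;<\;m^\star(c)\;\le\;2+\Big\lceil\frac1\alpha\log\frac4{c^4}\Big\rceil .$$
Thus $m^\star(c)=\Theta(\log(1/c))$ for fixed $\alpha$. The same bounds hold if we consider only the bracketing search.

There is a second way out. A step that ends very close to the kink forces a large ratio $\ell_{k-1}/\ell_k$, and one old pair can then be enough.

**Theorem 4.2 (Two pairs can escape).** Let $m\ge2$, $c\in(0,1)$ and $\kappa=(1-\alpha)c^4/16$. If a run on $f_c$ has $|x_k|\le c^4\ell_{k-1}/16$ for some $k\ge1$, it escapes by iteration $k+2$. Moreover:

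1. From every point with $x_0\ne0$, some run escapes by iteration $3$.
2. The bracketing search escapes by iteration $3$ whenever $1-\kappa<|x_0|<1$.
3. Suppose the first trial of each bracketing search is drawn independently from a fixed continuous positive density on $(0,\infty)$. Then from every point with $x_0\neq0$, the run escapes with probability one.

Parts 1 and 2 show that neither of the two results of [AO21] quoted in Section 3 holds for any $m\ge2$. Part 3 covers a log-normal perturbation of $t=1$ with arbitrarily small variance. For $m=1$ and small $c$, no randomization of the line search can help, since every run stalls.

These escapes are compatible with the failures seen in experiments, because they can come arbitrarily late.

**Proposition 4.3 (Finite runs appear to stall).** Fix $m\ge1$, $T\ge1$ and $x_0\notin\mathbb Q+\alpha\mathbb Q$. For all sufficiently small $c$, L-BFGS with the bracketing search takes at least $T$ steps on $f_c$, and
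$$|x_T|\le\Big(\frac{1-\alpha}{1+\alpha}\Big)^T|x_0|,\qquad |y_T-y_0|=O(c)\quad\text{as }c\to0.$$

## 5 Conclusions and future directions

No fixed memory makes scaled L-BFGS convergent on convex Lipschitz functions, even in two dimensions. The nature of the failure changes between $m=1$ and $m=2$, however. With one pair, a shallow valley traps every run. With more pairs, the outcome depends on the stepsizes, until the memory reaches order $\log(1/c)$ and every run escapes. It would be useful to know whether two pairs and a randomized line search prevent stalling on every convex piecewise linear loss.

## 6 Limitations

The function in Counterexample 3.4 depends on $m$ and on the trial steps of the line search. We do not claim that the failure survives perturbations of that function. For the deterministic bracketing search on $f_c$ itself, we exhibit both stalling and escaping starts, but we do not decide whether the stalling starts have measure zero. The positive results concern only the valley, and the constants in our two bounds on $m^\star$ do not match. We assume exact arithmetic and do not treat strong Wolfe searches, for which an acceptable step may not exist at a kink.

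# Supplementary Material

## A Prior work

**Limited memory.** The function (1), the question for general $m$, and the scalar analysis for $m=1$ are due to Asl and Overton [AO21]. Further experiments appear in [AO20]. The paper [AO26] refines the memoryless theory and treats its unscaled version.

**Full memory.** Lewis and Overton [LO13] analyze BFGS with the bracketing search on $|x|$ through alternating binary expansions, a precedent for Lemma B.3. Xie and Wächter [XW17] prove that full BFGS escapes in finitely many iterations on unbounded convex functions with two linear pieces. Theorem 4.1 is a quantitative counterpart for the scaled limited-memory method. See [GL18, Xie26] for other results on nonsmooth BFGS.

**Sign descent and Muon.** From [PKCGG26] we take the plan of solving for the memory along an alternating gradient sequence, and the use of alternating tails to realize that sequence. The countable exceptional set in Proposition 4.3 also follows their argument.

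## B Proofs in Section 3

### B.1 A reduction of L-BFGS to a scalar recursion

Let $\sigma_k=\operatorname{sign}(x_k)$ and $r_k=|x_k|$, so that $g_k=(\sigma_k,c)$. Call $d_k$ *inward* if its first coordinate has sign $-\sigma_k$. In that case write
$$d_k=-\sigma_kL_k(1,b_k)\quad\text{with }L_k>0,\qquad w_k=\sigma_kcb_k.$$
The *length* of a step $t$ is $\ell=tL_k$. Thus $\ell_k=t_kL_k$, and $w_k$ agrees with its definition in Section 3. Set $\delta_k=w_k+w_{k+1}$.

**Lemma B.1 (Reduction).** Every run on $f_c$ has the following properties.

1. If $d_k$ is inward, then $w_k>-1$, and a step of length $\ell$ changes $f_c$ by
$$|\ell-r_k|-r_k-w_k\ell. \tag{2}$$
Every acceptable step crosses the kink. If $w_k\le1$, a step is acceptable if and only if
$$0<2(\ell-r_k)\le(1-\alpha)(1+w_k)\ell. \tag{3}$$
2. If $d_k$ is not inward, no step is acceptable. Whenever no step is acceptable, $f_c\to-\infty$ along $d_k$.
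3. The direction $d_0$ is inward, with $L_0=1$ and $w_0=c^2$. After step $k$, the direction $d_{k+1}$ is inward if and only if $w_k<1$. In that case
$$L_{k+1}=\tfrac12(1-w_k)\ell_k,\qquad(1-w_k)\delta_k=P_k+S_k, \tag{4}$$
where, with $j=\max\{0,k-m+1\}$,
$$P_k=c^2+w_j^2,\qquad S_k=\sum_{i=j}^{k-1}\frac{\ell_i}{\ell_k}\delta_i^2. \tag{5}$$

*Proof.* Formula (2) follows from the definitions. Its slope in $\ell$ is $-(1+w_k)$ before the kink and $1-w_k$ after it. The first slope is negative because $H_k\succ0$. Condition (W) fails unless the gradient changes, and it holds beyond the kink when $w_k\le1$. Beyond the kink, (A) is the right inequality in (3). This proves part 1.

Along a direction that is not inward, $f_c$ is affine and decreasing, so (W) never holds. An inward direction with no acceptable step has $w_k>1$ by (3), so its final slope is negative. This proves part 2.

For part 3, the claim about $d_0=-(\sigma_0,c)$ is immediate. Write $H[p]=p^\top Hp$. The BFGS update reads
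$$H^+[p]=H\Big[p-\frac{s^\top p}{s^\top v}\,v\Big]+\frac{(s^\top p)^2}{s^\top v}. \tag{6}$$
Here $s_i=-\sigma_i\ell_i(1,b_i)$ and $v_i=(-2\sigma_i,0)$. Hence $\gamma_k=\ell_k/2$, and the update by pair $i$ is
$$H^+[p]=p_2^2\,H[(-b_i,1)]+\tfrac12\ell_i(p_1+b_ip_2)^2.$$
Applying pairs $j,\dots,k$ to a matrix $H$ therefore gives
$$H_{k+1}[p]=\pi_kp_2^2+\tfrac12\ell_k(p_1+b_kp_2)^2,\qquad \pi_k=H[(-b_j,1)]+\tfrac12\sum_{i=j}^{k-1}\ell_i(b_{i+1}-b_i)^2.$$
Since $\sigma_{k+1}+cb_k=\sigma_{k+1}(1-w_k)$, we obtain
$$d_{k+1}=-\tfrac12\sigma_{k+1}(1-w_k)\ell_k\,(1,b_k)-(0,c\pi_k).$$
This is inward exactly when $w_k<1$. It then has the stated $L_{k+1}$, and $w_{k+1}=-w_k+c^2\pi_k/L_{k+1}$. Using $c^2(b_{i+1}-b_i)^2=\delta_i^2$ gives (4) with
$$P_k=\frac{2c^2}{\ell_k}H[(-b_j,1)]. \tag{7}$$
Taking $H=\gamma_kI$ gives (5). ∎

### B.2 Keeping the recursion bounded

Recursion (4) does not involve the position. We can therefore choose the stepsizes first and find a starting point afterwards.

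To leading order, (4) says $w_{k+1}\approx c^2-w_k$. This map does not damp alternating perturbations, so small errors could accumulate. We cancel them by switching between two patterns of stepsizes. The lemma allows slightly more general initial terms, which Counterexample 3.4 needs.

**Lemma B.2 (Control).** Let $m\ge2$, $c\le8^{-m}/20$, $\ell_0>0$ and $0\le w_0\le\frac54c^2$. Consider (4) with $\ell_k=t_kL_k$ for $k\ge1$ and with $S_k$ as in (5). Assume the following about $P_k$.

- For $k\ge m-1$, $P_k=c^2+w_{k-m+1}^2$.
- For $k<m-1$, $P_k$ is a function of $\ell_k$ that satisfies $|P_k-c^2|\le4c^4\ell_0/\ell_k$ whenever $\ell_k\le\ell_0$.

Then there are $t_1,t_2,\ldots\in\{1/2,1/16\}$ such that, for all $k\ge0$,
$$|w_k|\le2c^2,\qquad \tfrac1{33}\le\ell_{k+1}/\ell_k\le0.26. \tag{8}$$

*Proof.* Put $\varepsilon=33^mc^2$. The bound on $c$ gives $\varepsilon\le10^{-3}$, $2m\varepsilon\le1/4$ and $2mc^2\le10^{-3}$.

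At each even $k$ we choose
$$(t_k,t_{k+1})=\begin{cases}(1/2,\;1/16)&\text{if }w_k\le c^2/2\quad(\text{the up pattern}),\\(1/16,\;1/2)&\text{if }w_k>c^2/2\quad(\text{the down pattern}).\end{cases}$$
The value assigned to $t_0$ is ignored, since $\ell_0$ is given. The rule is well defined because $w_k$ depends only on stepsizes with index below $k$.

*Step 1: each increment is small.* Suppose that $|w_i|\le2c^2$ for all $i\le k$. Then the ratio bounds in (8) hold up to index $k$, by (4). We claim that
$$|\delta_k-c^2|\le\varepsilon c^2. \tag{9}$$
By induction, assume (9) for smaller indices. Then
$$0\le S_k\le(1+\varepsilon)^2c^4\sum_{i=1}^{m-1}33^i\le\frac{\varepsilon c^2}{16},\qquad |P_k-c^2|\le4\cdot33^{m-2}c^4\le\frac{\varepsilon c^2}4.$$
Hence $0<\delta_k\le\frac54c^2$ and $|w_k\delta_k|\le\frac52c^4\le\varepsilon c^2/4$. Now (9) follows from
$$\delta_k=P_k+S_k+w_k\delta_k. \tag{10}$$
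In particular, if $|w_i|\le2c^2$ for all $i\le k+1$, then
$$|w_{k+2}-w_k|=|\delta_{k+1}-\delta_k|\le2\varepsilon c^2. \tag{11}$$

*Step 2: a sustained pattern fixes the sign of the increment.* Let $k\ge m$ be even, and suppose that $|w_i|\le2c^2$ for all $i\le k+1$. Suppose also that $t_{k-m+2},\dots,t_{k+1}$ follow the up pattern.

We have $\ell_{n-1}/\ell_n=2/(t_n(1-w_{n-1}))$. Replace each such ratio by $2/t_n$ and each $\delta_n$ by $c^2$. This changes every term of $S_k$ and $S_{k+1}$ by at most $1\%$ of its new value. In units of $c^4$, the new terms at lag $i\in\{1,\dots,m-1\}$ are:

| | $i$ odd | $i$ even |
|---|---|---|
| $S_k$ | $4\cdot128^{(i-1)/2}$ | $128^{i/2}$ |
| $S_{k+1}$ | $32\cdot128^{(i-1)/2}$ | $128^{i/2}$ |

Let $B$ be the sum of $128^{(i-1)/2}$ over odd $i\le m-1$. Since $m\ge2$, we have $B\ge1$. The totals of the two rows differ by $28B$ and add up to at most $292B$. Therefore
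$$S_{k+1}-S_k\ge(28-2.92)Bc^4\ge25c^4.$$
The other terms of (10) change by at most $4c^4+5c^4$ between $k$ and $k+1$. Thus $w_{k+2}>w_k$. The down pattern exchanges the two rows and gives $w_{k+2}<w_k$.

*Step 3: induction.* We show that $w_k\in[-\frac12c^2,\frac32c^2]$ for every even $k$. By (9), this also gives $|w_{k+1}|\le2c^2$. The claim holds at $k=0$. Assume it for even indices up to $k$.

Suppose $w_{k+2}>c^2/2$. Let $k_0$ be the smallest even index such that $w_n>c^2/2$ for all even $n\in[k_0,k+2]$. Either $k_0=0$, or (11) applies at $k_0-2$. In both cases $w_{k_0}\le\frac54c^2$. The down pattern is used from $k_0$ onward, so Step 2 gives $w_{n+2}<w_n$ for even $n$ with $k_0+m\le n\le k$. At most $m$ increments come before these. By (11),
$$w_{k+2}\le\tfrac54c^2+2m\varepsilon c^2\le\tfrac32c^2.$$
If instead $w_{k+2}\le c^2/2$, the same argument applies to the up pattern, starting from a value $w_{k_0}\ge0$. It gives $w_{k+2}\ge-2m\varepsilon c^2\ge-\frac12c^2$. ∎

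### B.3 Realizing the stepsizes

**Lemma B.3 (Alternating tails).** For the sequences of Lemma B.2, set $t_0=1$, $L_0=\ell_0$ and
$$R_k=\sum_{i\ge0}(-1)^i\ell_{k+i}.$$
Then $R_k$ decreases to $0$. Suppose an iterate is at distance $R_k$ from the kink of $f_c$, and its direction is inward with parameters $L_k,w_k$. Then the bracketing search rejects every trial larger than $t_k$ because of (A), and it accepts $t_k$. The next iterate lies across the kink, at distance $R_{k+1}$. The total movement in $y$ over all these steps is at most $3c\ell_0$.

*Proof.* By (8), the series converges, $R_k+R_{k+1}=\ell_k$, and $R_k\ge\ell_k-\ell_{k+1}\ge0.74\ell_k$. Thus $R_{k+1}\ge0.74\ell_k/33\ge0.02\ell_k$, and so
$$0.74\ell_k\le R_k\le0.98\ell_k.$$
In particular, $R_{k+1}\le0.26\ell_k<R_k$ and $R_k\to0$.

By (2), a step of length $\ell\ge2\ell_k$ changes $f_c$ by
$$(1-w_k)\ell-2R_k\ge2\ell_k(0.02-w_k)>0.$$
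It therefore violates (A), and the search halves its trial until it reaches $t_k$. That trial satisfies (3), since
$$0<2(\ell_k-R_k)\le0.52\ell_k\le(1-\alpha)(1+w_k)\ell_k.$$
It ends at distance $\ell_k-R_k=R_{k+1}$ on the other side. Finally, the movement in $y$ is at most $\sum_k|w_k|\ell_k/c\le2c\ell_0/0.74\le3c\ell_0$. ∎

### B.4 Proofs of Counterexamples 3.3 and 3.4

*Proof of Counterexample 3.3.* Apply Lemma B.2 with $\ell_0=1$, $w_0=c^2$ and $P_k$ as in (5). Let $R=R_0$, and start at $(\pm R,y_0)$. By induction, Lemmas B.1 and B.3 show that the run takes the constructed stepsizes and has $|x_k|=R_k$. It converges to $(0,y_\infty)$ with $|y_\infty-y_0|\le3c$.

If $y_0\ge1$, then $|x|+c|y|$ equals $f_c$ near every iterate and is at least $f_c$ everywhere. Accepted trials remain accepted and rejected trials remain rejected, so the run on this function is the same.

For an arbitrary $x_0\ne0$, multiply all lengths by $|x_0|/R$. This amounts to taking $t_0=|x_0|/R$. It changes neither the $w_k$ nor the validity of (3). ∎

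*Proof of Counterexample 3.4.* We first treat the starting set $U=(10,21)\times(-1,1)$. Fix $c=8^{-m}/20$.

*The function.* For $\tau\in[4,10]$, put
$$G(\tau)=\frac{\tau(\tau-1)}{\tau-2},\qquad X(\tau)=\tau+G(\tau).$$
Both functions are increasing, since $G'(\tau)=1-2/(\tau-2)^2>0$. Their ranges are $[6,11.25]$ and $[10,21.25]$, respectively. Let $\psi$ be the continuous function with $\psi(x)=0$ for $x\le0$ and
$$\psi'(x)=\begin{cases}x/2,&0<x<10,\\ G(X^{-1}(x)),&10<x<21.25,\\ 11.25,&x>21.25.\end{cases}$$
This derivative is bounded and nondecreasing. Define
$$f(x,y)=\max\{\psi(x),V(x,y)\},\qquad V(x,y)=\tfrac1{10}\big(1+|x-\xi|+cy\big),$$
where $\xi\in(-0.26,0)$ will be chosen below. The function $f$ is convex, Lipschitz and nonnegative, and it vanishes at $(\xi,-1/c)$. For $|y|\le2$ we have
$$\psi>V\ \text{ if }x\ge1,\qquad V\ge0.09>\psi\ \text{ if }x\le0. \tag{12}$$
For the first inequality, note that $V(1,y)\le0.227<\psi(1)$ and that $\psi$ grows faster than $V$ on $x\ge1$.

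*The first three steps.* Let $z_0=(X(\tau),y_0)\in U$, so that $4<\tau<10$. While the gradients are horizontal, (6) shows that $H_k$ is diagonal, with first entry equal to the latest inverse secant slope. Unit steps therefore leave $y$ unchanged and give
$$x_1=X(\tau)-G(\tau)=\tau,\qquad x_2=\tau-\frac{G(\tau)}{G(\tau)-\tau/2}\cdot\frac\tau2=1,\qquad x_3=1-2\cdot\frac12=0.$$
The ratios of the new to the old directional derivative are $\frac{\tau-2}{2(\tau-1)}\in(\frac13,\frac12)$, then $\frac1\tau$, then $\frac15$. So (W) holds at all three steps.

For (A), consider the ratio of the actual decrease to its linear prediction. It is at least $1/3$ in the first step, by convexity. It is at least $1/2$ in the second, where $\psi$ is quadratic. It is at least $(0.25-0.127)/0.5>1/10$ in the third. The bracketing search therefore accepts all three unit steps.

*The starting point is forgotten.* After the first iteration, scaled L-BFGS is invariant under multiplication of the objective by a positive constant. We may thus work with $10f$, which for $x\le0$ and $|y|\le2$ is a translate of $f_c$ plus a constant. The third curvature pair is then $s=(-1,0)$, $v=(-4,c)$.

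Updating $\gamma I$ by either or both of the first two pairs gives a diagonal matrix with second entry $\gamma$. By (6), updating any such matrix, including $\gamma I$ itself, by the third pair gives
$$\widehat H_\gamma[p]=\gamma\big(p_2+\tfrac c4p_1\big)^2+\tfrac14p_1^2. \tag{13}$$
This does not depend on $\tau$.

*The remaining steps.* Renumber the iterate $(0,y_0)$ as iterate $0$. Its gradient is $(1,c)$, and its matrix is (13) with $\gamma=4/(16+c^2)\le1/4$. Its direction is inward, with
$$L_0=\tfrac14+\tfrac5{16}\gamma c^2\in[\tfrac14,0.26],\qquad w_0=\frac{5\gamma c^2}{4L_0}\in[0,\tfrac54c^2].$$
Set $\ell_0=L_0$. As long as the iterates alternate across the kink of $V$, the computation in Lemma B.1 gives (4).

For $k\ge m-1$, the three initial pairs have been discarded, so $P_k=c^2+w_{k-m+1}^2$. For $k<m-1$, formula (7) with $H=\widehat H_{\ell_k/2}$ gives
$$P_k=c^2\big(1-\tfrac14w_0\big)^2+\frac{w_0^2}{2\ell_k}.$$
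Since $\ell_0\ge1/4$, for $\ell_k\le\ell_0$ we have
$$|P_k-c^2|\le\tfrac58c^4+\tfrac{25}8c^4\,\ell_0/\ell_k\le4c^4\,\ell_0/\ell_k.$$
Lemma B.2 applies, and its sequences depend on neither $\xi$ nor the point of $U$. We now choose $\xi=-R_0\in(-0.26,0)$.

The points described by Lemma B.3 have $x=\xi+(-1)^kR_k\le0$ and $|y|<2$. By (12), $f=V$ near each of them. Since $f\ge V$ everywhere, the trials rejected for $V$ are also rejected for $f$. By induction, the run on $f$ visits exactly these points. It converges, and (12) gives $f\ge0.09$ at every iterate, whereas $\min f=0$.

*General starting sets.* Choose $\lambda>0$ and $\bar z$ with $K\subset\bar z+\lambda U$. On the function $\lambda^2f((z-\bar z)/\lambda)$, L-BFGS generates the same matrices and stepsizes, and its iterates are $\bar z+\lambda z_k$. The claim holds with $\Delta=0.09\lambda^2$. ∎

## C Proofs in Section 4

Suppose a run on $f_c$ takes steps $0,\dots,k+2$. By Lemma B.1, we have $w_0,\dots,w_{k+1}\in(-1,1)$. Condition (3) and $\ell_k=r_k+r_{k+1}$ give
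$$2r_{k+1}\le(1-\alpha)(1+w_k)\ell_k,\qquad 2r_k\ge(1-w_k)\ell_k. \tag{14}$$
Since $0<\delta_k<1+w_k$, equations (4) and (14) yield
$$\ell_kS_k\le\ell_k(1-w_k)\delta_k<2r_k(1+w_k). \tag{15}$$

### C.1 Logarithmic memory

*Proof of Theorem 4.1.* Suppose the run takes steps $0,\dots,N+1$. Then (14) and (15) hold for $k\le N-1$. For $1\le k\le N-1$, define
$$E_k=\sum_{i=0}^{k-1}\ell_i\delta_i^2,\qquad\Psi_k=\frac{E_k}{2r_k(1+w_k)}.$$
Because $k\le m-1$, no pair has been discarded, and $E_k=\ell_kS_k$. The right inequality in (15) gives $\Psi_k<1$. For $k\le N-2$, the left one gives
$$E_{k+1}=E_k+\ell_k\delta_k^2\ge E_k\Big(1+\frac{\delta_k}{1-w_k}\Big)=E_k\,\frac{1+w_{k+1}}{1-w_k}.$$
By (14), $r_{k+1}(1-w_k)\le(1-\alpha)r_k(1+w_k)$. Hence $\Psi_{k+1}\ge\Psi_k/(1-\alpha)$.

Also $\Psi_1\ge c^4/4$, because $\delta_0\ge c^2$, $r_1<\ell_0$ and $w_1<1$. It follows that
$$\Psi_{N-1}\ge\tfrac14c^4e^{\alpha(N-2)}\ge1,$$
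a contradiction. ∎

### C.2 Escape with two pairs

*Proof of Theorem 4.2.* Suppose the run takes steps $0,\dots,k+2$, with $k\ge1$. By (4), $\delta_{k-1}\ge c^2/2$. Since $m\ge2$, the sum $S_k$ contains the term $i=k-1$. Thus (15) gives
$$\tfrac14c^4\ell_{k-1}\le\ell_kS_k<4r_k.$$
This proves the first assertion.

For part 1, choose $\ell_0$ slightly larger than $r_0$. This step satisfies (3) and has $r_1\le c^4\ell_0/16$. For part 2, the first trial has length $1$ and ends at distance $1-|x_0|<\kappa$ beyond the kink. It satisfies (3), so it is accepted, and the first assertion applies.

For part 3, call iteration $k\ge1$ *regular* if the run reaches it with $w_{k-1}<1$, $w_k<1$ and $r_k>c^4\ell_{k-1}/16$. This event is determined before the first trial of iteration $k$ is drawn. In an infinite run, every iteration $k\ge1$ is regular.

At a regular iteration, $(1-w_{k-1})\delta_{k-1}\ge c^2$, and both factors lie in $(0,2)$. Both are therefore at least $c^2/2$. Together with $r_k<\ell_{k-1}$, this gives
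$$\rho:=\frac{r_k}{L_k}\in\Big[\frac{c^4}{16},\frac4{c^2}\Big],\qquad 1+w_k>\delta_{k-1}\ge\frac{c^2}2.$$
A trial $t\in(\rho,(1+\kappa)\rho)$ has a length $\ell$ with $0<\ell-r_k<\kappa\ell$. It satisfies (3), because $2\kappa\le(1-\alpha)c^2/2$. After this step, iteration $k+1$ is not regular.

Since $\rho$ lies in a fixed compact subset of $(0,\infty)$, the first trial falls in this interval with conditional probability at least some $p>0$. The probability that iterations $1,\dots,k+1$ are all regular is at most $(1-p)^k$. Infinite runs therefore have probability zero. ∎

### C.3 Finite runs

*Proof of Proposition 4.3.* First set $c=0$ in (2)–(5), so that $w_k=0$ for all $k$. The acceptable lengths form the interval $(r_k,2r_k/(1+\alpha)]$. Shorter trials violate only (W), and longer trials violate (A), so each bracketing search terminates.

All trial lengths are rational, and $r_k\in\pm x_0+\mathbb Q$. Each test compares $\ell$ with $r_k$, or $(1+\alpha)\ell$ with $2r_k$. Since $x_0\notin\mathbb Q+\alpha\mathbb Q$, none of these comparisons is an equality. In particular, $r_{k+1}<\frac{1-\alpha}{1+\alpha}r_k$.

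Now fix the first $T$ stepsizes of this run. By (4) and (5), the quantities $w_k$, $L_k$ and $r_k$ are rational functions of $c^2$ that are regular at $0$, and $w_k=O(c^2)$. The finitely many strict inequalities above persist for small $c$. The search therefore returns the same stepsizes, and the bound on $|x_T|$ holds. Finally,
$$|y_T-y_0|\le\frac1c\sum_{k<T}|w_k|\ell_k=O(c).\qquad∎$$
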